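# How Long Must the List Be? Tight Bounds for List Learning with Attribute Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the list-learning model of Cheraghchi, Grigorescu, Juba, Wimmer and Xie (AISTATS 2021), each of $n$ Boolean attributes is flipped at an unknown rate, and the learner must output a list containing a hypothesis that is accurate on clean data. They showed that parities and majorities require lists of size $2^{\Omega(n)}$. We ask how long a list can ever be required to be, and show that the answer is $n^{\Theta(n)}$. More generally, it is $n^{\Theta(r)}$ when there are $r\ge2$ unknown rates. On the positive side, $(2n)^r$ hypotheses suffice for all Boolean functions and all distributions, even with zero error. On the negative side, quadratic polynomials require $n^{\Omega(r)}$ hypotheses at every constant error below $1/2$. We also determine how many clean examples are needed to replace the list by a single hypothesis.

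## 1 Introduction

Under attribute noise [SV88], a learner sees correctly labeled examples whose attributes have been randomly flipped, and it is judged on clean examples. If the flip rates are known, enough data determines the clean distribution. If they are unknown and unequal, conflicting ground truths can produce exactly the same observations [Slo88, GS95]. Cheraghchi, Grigorescu, Juba, Wimmer and Xie [CGJWX21] therefore let the learner output a list, which must contain an accurate hypothesis for every ground truth consistent with the observations.

The length of the shortest such list measures how much ambiguity survives an unlimited supply of noisy data. In [CGJWX21] this length is studied for particular concept classes, and it is shown to be exponential for several of them. We ask about the noise itself:

> *If nothing is assumed about the target function or the distribution, how much ambiguity can attribute noise create?*

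There are $2^{2^n}$ possible targets and a continuum of noise vectors. One might expect parities, the functions most sensitive to noise, to be the worst case. The answer would then be $2^{\Theta(n)}$, or a constant number of bits per unknown rate. One might instead expect each rate to hide more and more bits as the required accuracy increases. We show that neither is right. In the worst case an unknown rate hides $\Theta(\log n)$ bits, whether the permitted error is $0.49$ or $0$.

### 1.1 The model: list size with $r$ unknown rates

Examples lie in $\{0,1\}^n$ and labels in $\{\pm1\}$. A known map $\pi:[n]\to[r]$ assigns each attribute a *type*, such as the kind of sensor that records it. Fix a noise bound $0<\nu<1/2$.

An *instance* $(\mathcal D,c,p)$ consists of a distribution $\mathcal D$ on $\{0,1\}^n$, a Boolean function $c$, and rates $p\in[0,\nu]^r$. Its *observed distribution* $\tilde{\mathcal D}$ is the law of $(\tilde x,c(x))$, where $x\sim\mathcal D$ and $\tilde x$ results from flipping each $x_i$ independently with probability $p_{\pi(i)}$. We say that the instance *explains* $\tilde{\mathcal D}$.

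**Definition 1.1.** An *$\epsilon$-net* for $\tilde{\mathcal D}$ and a class $\mathcal C$ is a set $\mathcal H$ of Boolean functions with the following property. For every instance $(\mathcal D,c,p)$ with $c\in\mathcal C$ that explains $\tilde{\mathcal D}$, some $h\in\mathcal H$ has $\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]\le\epsilon$.

Let $L_{\mathcal C}(n,r,\epsilon)$ be the size of a smallest $\epsilon$-net, maximized over $\pi$ and $\tilde{\mathcal D}$. We omit $\mathcal C$ when it is the class of all Boolean functions.

The case $r=1$ is uniform attribute noise, and the case $r=n$ is the model of [CGJWX21]. Members of a net need not belong to $\mathcal C$. Throughout, $\nu$ is an arbitrary constant in $(0,1/2)$.

### 1.2 Our results

Our main result determines the worst-case list size up to a constant factor in the exponent.

**Theorem 1.2** (Theorems 2.8 and 3.3, informal). *For every constant $0\le\epsilon<1/2$ and all $2\le r\le n$,*
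$$n^{\Omega(r)}\le L(n,r,\epsilon)\le L(n,r,0)\le(2n)^r.$$
*The lower bound holds already for quadratic polynomials over $\mathbb F_2$. For $r=1$, one hypothesis suffices.*

Thus a second unknown rate already takes the list size from $1$ to a power of $n$. For $r=n$, polynomials of degree one need $2^{\Theta(n)}$ hypotheses, those of degree two need $n^{\Theta(n)}$, and no class needs more than $(2n)^n$.

The lower bounds of [CGJWX21] left open whether all functions of $O(\log n)$ attributes admit lists of polynomial size. They do not.

**Corollary 1.3.** *For $r=n$, the class of $k$-juntas requires lists of size $k^{\Omega(k)}$. For $k=\lceil\log_2 n\rceil$ this is $n^{\Omega(\log\log n)}$.*

We also obtain matching bounds for decision trees.

**Theorem 1.4** (Theorems 2.8 and A.1, informal). *For $r=n$, constant $0<\epsilon<1/2$ and $2\log_2 n\le d\le n$, the list size for decision trees of depth $d$ is $d^{\Theta(n)}$.*

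One way to use a list is to collect a few clean examples and choose among its members. This turns out to use the optimal number of clean examples.

**Theorem 1.5** (Theorems 2.9 and 3.3, informal). *Let $3\le r\le n$ and $0<\epsilon\le1/4$. Given unlimited noisy examples, the worst-case number of clean labeled examples needed to learn an arbitrary Boolean function, to error $\epsilon$ and with constant confidence, is $\Theta(r\log n/\epsilon)$.*

Finally, exponential ambiguity persists even if the clean attributes are known to be independent and unbiased. The lower bounds of [CGJWX21] rely on correlated attributes.

**Theorem 1.6** (Theorem 2.10, informal). *For $r=n$, lists of size $2^{\Omega(n)}$ are necessary even under the promise that $\mathcal D$ is exactly uniform.*

All of these results are information-theoretic. The upper bounds make no claim about running time or about the number of noisy examples, beyond its being finite.

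### 1.3 Further discussion of related work

The closest work is [CGJWX21]. To our knowledge, its bound of $2^{\Omega(n)}$ was the largest known for any class, and no upper bound for unrestricted targets had been stated. Goldman and Sloan [GS95] learn conjunctions with one unknown rate and prove impossibility for unequal unknown rates. Bshouty, Jackson and Tamon [BJT03] study general attribute-noise distributions when the examples are uniform. Kou, Wang and Meka [KWM27] show that clean unlabeled data helps in learning halfspaces from partly erased examples. Their channel is known, so the difficulty there is sample complexity rather than identifiability.

Several of our tools come from elsewhere. Algebraic geometry is a standard approach to identifiability in latent-variable models [AMR09], and counting sign or zero patterns of polynomials is a standard way to count hypotheses [GJ95, RBG01]. A direct count of zero patterns gives only $2^{O(nr)}$ here, so we use Bézout's inequality [Hei83]. The disjoint recovery sets in Lemma 2.6 are a real-valued version of the PIR codes that Fazeli, Vardy and Yaakobi build from Steiner systems [FVY15, Lemma 7], an idea that goes back to majority-logic decoding. Claim 2.1 is the usual argument for the Johnson bound. The factor $1/\epsilon$ in Theorem 2.9 comes from the rare-event device of [EHKV89].

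### 1.4 Highlights of techniques

**The lower bounds.** In [CGJWX21], the noise determines which of two attributes is the relevant one. We let it determine which of $q$ disjoint parities equals the label. On a logarithmic scale, the noise on a parity is the sum of the noise on its attributes. The condition that a parity was exact before the noise is therefore a linear equation in these logarithmic rates. We place a pair of rates at one of $q$ points on a parabola, and we arrange for the $q$ equations to be the tangent lines. Each point then selects its own parity.

The slopes of these tangents are obtained by giving many attributes the same rate, which is too wasteful when $r$ is close to $n$. To avoid the waste, we encode the desired rates with a code of constant rate in which every message symbol has many disjoint recovery sets. Each recovery set acts as another copy of that symbol. In this way a choice among $n^{\Omega(1)}$ parities costs only four noisy attributes on average.

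**The upper bounds.** Undoing the noise expresses each clean probability $\Pr[x,y]$ as a polynomial of degree at most $n$ in $r$ parameters. Since the label is a function of $x$, we have $\Pr[x,+1]\cdot\Pr[x,-1]=0$ for every $x$. On an irreducible component of the resulting variety, one factor of each product vanishes identically. One hypothesis therefore serves the whole component, and Bézout's inequality bounds the number of components.

### 1.5 Open problems

We have not optimized the constant in the exponent of the lower bound.

**Question 1.** Is $L(n,n,0)=n^{(1-o(1))n}$?

The hard distributions of Theorem 1.2 can be made $e^{-n^{\Omega(1)}}$-close to uniform, but they are not exactly uniform.

**Question 2.** If $\mathcal D$ is promised to be uniform, do $2^{O(n)}$ hypotheses always suffice?

Our constructions also depend on parities.

**Question 3.** Do halfspaces, or monotone functions, admit nets of size $2^{O(n)}$ at constant error?

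## 2 Lower Bounds

The *weight* of a noise rate $p$ is $-\ln(1-2p)$. The permitted weights form the interval $[0,\tau]$, where $\tau=-\ln(1-2\nu)\ge2\nu$. For a vector $t$ of attribute weights, write $t(S)=\sum_{i\in S}t_i$, and let $T_t$ be the corresponding noise operator. It acts on the characters $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ by
$$T_t\chi_S=e^{-t(S)}\chi_S. \tag{1}$$
In particular, $T_t$ is invertible and $T_sT_t=T_{s+t}$. If clean labeled examples have density $\mu(x,y)$, then noisy ones have density $T_t\mu$, where $T_t$ acts on $x$.

We use the following claim to limit the number of targets that one hypothesis can serve.

**Claim 2.1.** *Let $\eta>0$, and let $(c_\sigma)_{\sigma\in\Sigma}$ be a finite family of $\pm1$-valued functions on a probability space. Suppose that for each $\sigma$, at most $M$ indices $\sigma'$ satisfy $\langle c_\sigma,c_{\sigma'}\rangle>\eta^2/2$. Then any $\pm1$-valued $h$ satisfies $\langle h,c_\sigma\rangle\ge\eta$ for at most $2M/\eta^2$ indices $\sigma$.*

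*Proof.* Let $B$ be the set of these indices. By Cauchy–Schwarz,
$$\eta^2|B|^2\le\Big\|\sum_{\sigma\in B}c_\sigma\Big\|_2^2\le M|B|+\frac{\eta^2}{2}|B|^2 .$$
Rearranging gives the bound. ∎

### 2.1 Superexponential lower bound for quadratic polynomials and decision trees

#### 2.1.1 Selectors

**Definition 2.2.** A *$(g,q)$-selector* on a set $A$ of attributes consists of

- nonempty sets $S_{\alpha,j}\subseteq A$ and real numbers $b_{\alpha,j}$, for $\alpha\in[g]$ and $j\in[q]$;
- a set $\Sigma\subseteq[q]^g$ with $|\Sigma|\ge(q/2)^g$;
- a weight vector $t^\sigma\in[0,\tau]^A$ for each $\sigma\in\Sigma$.

We require that

1. for each $\alpha$, the sets $S_{\alpha,1},\dots,S_{\alpha,q}$ are pairwise disjoint;
2. the *slack* $b_{\alpha,j}-t^\sigma(S_{\alpha,j})$ is $0$ if $j=\sigma_\alpha$, and is at least $q$ otherwise.

The selector *uses $r'$ types* if $A$ can be split into $r'$ parts such that every $t^\sigma$ is constant on each part.

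Selectors with the same $q$ on disjoint sets of attributes can be combined by taking the product of their sets $\Sigma$. The values of $g$, the numbers of attributes and the numbers of types then add.

We now turn a selector into a family of instances, assuming that $g$ is a power of two. Add noiseless attributes that encode an *address* $\alpha\in[g]$. The encoding may be binary, with $\log_2 g$ bits, or unary, with $g$ bits $z_1,\dots,z_g$ of which exactly one equals $1$. No address bits are needed if $g=1$. Any remaining attributes are padding and may be given any existing type.

Let $x$ denote the attributes other than the address, and let $\mathcal U$ be the uniform distribution on pairs $(\alpha,x)$. For $\sigma\in\Sigma$, define
$$c_\sigma(\alpha,x)=\chi_{S_{\alpha,\sigma_\alpha}}(x),\qquad \theta^\sigma_{\alpha,j}=e^{\,t^\sigma(S_{\alpha,j})-b_{\alpha,j}}\in(0,1],$$
and
$$\mu_\sigma(\alpha,x,y)=\prod_{j=1}^q\Big(1+\theta^\sigma_{\alpha,j}\,y\,\chi_{S_{\alpha,j}}(x)\Big). \tag{2}$$

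**Lemma 2.3.** *Relative to $\mathcal U$ and a uniform label, $\mu_\sigma$ is the density of an example drawn from some distribution $\mathcal D_\sigma$ and labeled by $c_\sigma$. With noise weights $t^\sigma$, all of these instances explain the same observed distribution. Moreover, $d_{TV}(\mathcal D_\sigma,\mathcal U)\le qe^{-q}/2$.*

*Proof.* Every factor in (2) is nonnegative. For fixed $\alpha$ and $y$, the factors depend on disjoint blocks of $x$, and each has mean $1$. Hence $\mu_\sigma$ is a density, and under it the blocks are independent given $(\alpha,y)$. The factor with $j=\sigma_\alpha$ equals $1+y\,c_\sigma(\alpha,x)$, so $y=c_\sigma(\alpha,x)$ with probability $1$.

The noise acts on each block separately. By (1), the observed density is
$$\prod_{j=1}^q\Big(1+e^{-b_{\alpha,j}}\,y\,\chi_{S_{\alpha,j}}(x)\Big),$$
which does not depend on $\sigma$.

Finally, given $(\alpha,y)$, a block with $j\ne\sigma_\alpha$ is at total variation distance $\theta^\sigma_{\alpha,j}/2\le e^{-q}/2$ from uniform. Making all these blocks uniform gives the density $1+y\,c_\sigma(\alpha,x)$, whose unlabeled marginal is $\mathcal U$. ∎

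**Lemma 2.4.** *Let $0<\eta\le1/2$, and let $q$ be sufficiently large in terms of $\eta$. Any Boolean function $h$ satisfies $\Pr_{\mathcal D_\sigma}[h\ne c_\sigma]\le1/2-\eta$ for at most a $q^{-\eta^2g/4}$ fraction of $\sigma\in\Sigma$.*

*Proof.* Take inner products under $\mathcal U$. By Lemma 2.3, each such $\sigma$ has $\langle h,c_\sigma\rangle\ge2\eta-qe^{-q}\ge\eta$.

Distinct characters are orthogonal, so $\langle c_\sigma,c_{\sigma'}\rangle$ is the fraction of positions in which $\sigma$ and $\sigma'$ agree. At most $M=2^gq^{(1-\eta^2/2)g}$ strings agree with $\sigma$ in more than $\eta^2g/2$ positions. By Claim 2.1, the fraction in question is at most
$$\frac{2M}{\eta^2(q/2)^g}=\frac2{\eta^2}\big(4q^{-\eta^2/2}\big)^g .$$
This is at most $q^{-\eta^2g/4}$ once $q^{\eta^2/4}\ge8/\eta^2$. ∎

#### 2.1.2 Two constructions

From now on, $q$ is a power of two with $q\ge\max\{8,1/\nu\}$. In particular, $\tau\ge2/q$. For $a\in[q]$, put
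$$\phi_1(a)=\frac{2a}{q^2},\qquad \phi_2(a)=1-\frac{a^2}{q^2}.$$
Both values lie in $[0,1]$, and
$$j\phi_1(a)+\phi_2(a)=1+\frac{j^2}{q^2}-\frac{(a-j)^2}{q^2}. \tag{3}$$

The first construction is economical in types.

**Lemma 2.5.** *There is a $(1,q)$-selector that uses two types and at most $q^6$ attributes.*

*Proof.* Take disjoint sets $S_{1,1},\dots,S_{1,q}$, where $S_{1,j}$ has $jq^4$ attributes of type 1 and $q^4$ attributes of type 2. This uses $q^5(q+3)/2\le q^6$ attributes.

Let $\Sigma=[q]$. For $a\in\Sigma$, give the two types the weights $\tau\phi_1(a)$ and $\tau\phi_2(a)$. Set $b_{1,j}=\tau q^4(1+j^2/q^2)$. By (3), the slack is $\tau q^2(a-j)^2$, and $\tau q^2\ge q$. ∎

The second is economical in attributes.

**Lemma 2.6.** *For $g=q^{28}$, there is a $(g,q)$-selector on $4g$ attributes in which every $S_{\alpha,j}$ has size at most $q^{28}$.*

*Proof.* Let $Q=q^{14}$, and identify $[g]$ with the points of the plane $\mathbb F_Q^2$. By a *line* we mean one of the $Q^2$ nonvertical lines. Each line has $Q$ points, each point lies on $Q$ lines, and two lines share at most one point. The attributes are the pairs $(k,o)$, where $k\in\{1,2\}$ and $o$ is a point or a line. There are $4Q^2=4g$ of them.

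*The set $\Sigma$.* Let $\bar\phi_k$ be the average of $\phi_k$ over $[q]$. Given $\sigma\in[q]^g$, define for each point $\alpha$ and each line $\ell$
$$\zeta_k(\alpha)=\phi_k(\sigma_\alpha)-\bar\phi_k,\qquad \zeta_k(\ell)=\sum_{\alpha\in\ell}\zeta_k(\alpha).$$
Let $\Sigma$ consist of those $\sigma$ for which $|\zeta_k(\ell)|\le q^8$ for all $k$ and $\ell$.

For uniformly random $\sigma$, each $\zeta_k(\ell)$ is a sum of $Q$ independent centered variables, each confined to an interval of length $1$. Hoeffding's inequality and a union bound give
$$\Pr[\sigma\notin\Sigma]\le2Q^2\cdot2e^{-2q^{16}/Q}=4q^{28}e^{-2q^2}\le\frac12 .$$
Hence $|\Sigma|\ge q^g/2\ge(q/2)^g$.

*The weights.* Put $\kappa=\tau/(2q^8)$. For $\sigma\in\Sigma$, let
$$t^\sigma_{(k,\alpha)}=\frac\tau2-\kappa\,\zeta_k(\alpha),\qquad t^\sigma_{(k,\ell)}=\frac\tau2+\kappa\,\zeta_k(\ell).$$
All these weights lie in $[0,\tau]$.

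*Recovery sets.* For a point $\alpha$ on a line $\ell$, let
$$R_k(\alpha,\ell)=\{(k,\ell)\}\cup\{(k,\beta):\beta\in\ell,\ \beta\ne\alpha\}.$$
This set has $Q$ elements. In its total weight the terms $\zeta_k(\beta)$ with $\beta\ne\alpha$ cancel, leaving
$$t^\sigma\big(R_k(\alpha,\ell)\big)=\frac{Q\tau}2+\kappa\big(\phi_k(\sigma_\alpha)-\bar\phi_k\big). \tag{4}$$
Two lines through $\alpha$ have no other common point. So for fixed $\alpha$, the $2Q$ sets $R_k(\alpha,\ell)$ are pairwise disjoint.

*The sets $S_{\alpha,j}$.* Let $S_{\alpha,j}$ be the union of $jq^{12}$ sets of the form $R_1(\alpha,\cdot)$ and $q^{12}$ sets of the form $R_2(\alpha,\cdot)$, using different sets for different $j$. There are enough of them, since $q^{12}\cdot q(q+1)/2\le Q$. Condition 1 of Definition 2.2 follows, and $|S_{\alpha,j}|=(j+1)q^{26}\le q^{28}$.

By (4), $t^\sigma(S_{\alpha,j})$ equals $\kappa q^{12}\big(j\phi_1(\sigma_\alpha)+\phi_2(\sigma_\alpha)\big)$ plus a term that does not depend on $\sigma$. By (3), there is therefore a number $b_{\alpha,j}$ such that
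$$t^\sigma(S_{\alpha,j})=b_{\alpha,j}-\kappa q^{10}(\sigma_\alpha-j)^2\qquad\text{for all }\sigma\in\Sigma .$$
Since $\kappa q^{10}=\tau q^2/2\ge q$, condition 2 holds. ∎

Together, the two constructions cover the whole range of $r$.

**Claim 2.7.** *Let $n$ be sufficiently large and $2\le r\le n$. There is a $(g,q)$-selector on at most $n-g-1$ attributes, where $g\ge r/12$ is a power of two and $q\ge n^{1/60}$. If $r=2$, it has $g=1$ and uses two types. Otherwise it uses at most $r-1$ types.*

*Proof.* Suppose $r\le\sqrt n$. Let $q$ be the largest power of two with $q^6\le\sqrt n$. Let $g=1$ if $r=2$, and otherwise let $g$ be the largest power of two that is at most $(r-1)/2$. Combine $g$ copies of the selector of Lemma 2.5. This uses $2g$ types and at most $g\sqrt n\le n/2\le n-g-1$ attributes.

Suppose $r>\sqrt n$. Let $q$ and $g$ be the largest powers of two with $q^{28}\le r/6$ and $g\le r/6$. Then $q^{28}$ divides $g$, and $q>\frac12(\sqrt n/6)^{1/28}\ge n^{1/60}$. Combine $g/q^{28}$ copies of the selector of Lemma 2.6. This uses $4g\le r-g-1$ attributes, and we give each its own type. ∎

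**Theorem 2.8.** *Fix $0\le\epsilon<1/2$. There is a constant $\gamma>0$ such that the following hold for all sufficiently large $n$.*

1. *If $\mathcal C$ is the class of functions $(-1)^f$ with $f$ of degree at most two over $\mathbb F_2$, then $L_{\mathcal C}(n,r,\epsilon)\ge n^{\gamma r}$ for all $2\le r\le n$.*
2. *If $\mathcal C$ is the class of decision trees of depth at most $d$, where $2\log_2n\le d\le n$, then $L_{\mathcal C}(n,n,\epsilon)\ge d^{\gamma n}$.*

*Proof.* Let $\eta=1/2-\epsilon$. By Lemmas 2.3 and 2.4, a $(g,q)$-selector with large $q$ gives an observed distribution for which every $\epsilon$-net has at least $q^{\eta^2g/4}$ members, provided that $\mathcal C$ contains the functions $c_\sigma$.

For part 1, use the selector of Claim 2.7 with unary addresses. When $g>1$, the claim leaves enough attributes and one spare type for the address bits. The target $c_\sigma$ is given by the polynomial
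$$\sum_{\alpha\in[g]}z_\alpha\sum_{i\in S_{\alpha,\sigma_\alpha}}x_i ,$$
or by a single parity when $g=1$. The resulting bound is $n^{\eta^2r/2880}$.

For part 2, let $q$ and $g$ be the largest powers of two with $q^{28}\le d/6$ and $g\le n/6$. Combine $g/q^{28}$ copies of the selector of Lemma 2.6, and use binary addresses. This takes $4g+\log_2g\le n$ attributes. A tree computes $c_\sigma$ by reading the address and then one set $S_{\alpha,j}$, so its depth is at most $\log_2n+d/6\le d$. Since $q=d^{\Omega(1)}$ tends to infinity with $n$ and $g>n/12$, the resulting bound is $d^{\Omega(\eta^2n)}$. ∎

To obtain Corollary 1.3, take the construction of part 1 with $k$ attributes and $k$ types, and pad it to $n$ attributes. Lemmas 2.3 and 2.4 allow any amount of padding.

### 2.2 Lower bound on the number of clean examples

**Theorem 2.9.** *Let $n$ be sufficiently large, $3\le r\le n$ and $0<\epsilon\le1/4$. There is a type map $\pi$ for which the following holds. Suppose a learner is given $\tilde{\mathcal D}$ exactly, together with $m$ independent clean labeled examples, and on every instance it outputs a hypothesis of error at most $\epsilon$ with probability at least $1/2$. Then $m=\Omega(r\log n/\epsilon)$.*

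*Proof.* Take the instances given by Claim 2.7, and reserve one more attribute of the noiseless type as a *flag*. With probability $4\epsilon$ the flag is $1$, and the rest of the labeled example has density $\mu_\sigma$. Otherwise the flag is $0$, the rest of the example is drawn from $\mathcal U$, and the label is $+1$.

The noise preserves $\mathcal U$, so the observed distribution is still independent of $\sigma$. A hypothesis of error at most $\epsilon$ has error at most $1/4$ on flagged examples. By Lemma 2.4 with $\eta=1/4$, any fixed hypothesis succeeds for at most a $q^{-g/64}$ fraction of $\Sigma$.

Put $N=32\epsilon m$, and suppose that $N\le\frac1{128}g\log_2q$. Draw $\sigma$ uniformly from $\Sigma$. Modify the experiment by drawing the flagged training examples from $\mathcal U$ instead of $\mathcal D_\sigma$. They are still labeled by $c_\sigma$, and the criterion for success is unchanged. By Lemma 2.3, this changes the success probability by at most
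$$m\cdot4\epsilon\cdot\frac{qe^{-q}}2=\frac{Nqe^{-q}}{16}=o(1),$$
where we used $g\le n$ and $q\ge n^{1/60}$.

In the modified experiment, the unlabeled examples and the learner's coins are independent of $\sigma$. The expected number of flagged examples is $N/8$, so with probability at least $7/8$ there are at most $N$. Fix such an outcome of the unlabeled examples, and fix the coins. Only the flagged labels can now vary, so the learner has at most $2^N$ possible outputs. Its success probability in the original experiment is therefore at most
$$\frac18+2^Nq^{-g/64}+o(1)\le\frac18+q^{-g/128}+o(1)<\frac12 .$$
This is a contradiction. Hence $m>g\log_2q/(4096\epsilon)=\Omega(r\log n/\epsilon)$. ∎

### 2.3 Exponential lower bound under the uniform distribution

With binary addresses, the distributions $\mathcal D_\sigma$ are very close to uniform on the cube. Exact uniformity requires a different construction. We start from two functions whose Fourier coefficients have the same signs, and we choose the noise so as to equalize their magnitudes.

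**Theorem 2.10.** *Fix $0\le\epsilon<1/2$, and let $r=n$. There is an observed distribution for which $2^{\Omega(n)}$ hypotheses are needed to achieve error at most $\epsilon$ on all explaining instances in which $\mathcal D$ is uniform.*

*Proof.* On $V=\mathbb F_2^4$, let $F_0(v)=(-1)^{v_1v_2+v_3v_4}$. This is the standard bent function, with Fourier coefficients $\hat F_0(u)=F_0(u)/4$. Let $F_1$ agree with $F_0$ except that $F_1(0)=-1$. Then $\hat F_1(u)=\hat F_0(u)-1/8$, so
$$\hat F_1(u)/\hat F_0(u)=1-F_0(u)/2\in\{1/2,\,3/2\}.$$

Put $\lambda_0=-\ln2$, and put $\lambda_a=\frac14F_0(a)\ln3$ for nonzero $a\in V$. We have
$$\sum_{a:\langle a,u\rangle=1}F_0(a)=8\hat F_0(0)-8\hat F_0(u)=2-2F_0(u).$$
Checking the two cases $F_0(u)=\pm1$ gives
$$\lambda_0+\sum_{a:\langle a,u\rangle=1}\lambda_a=\ln\frac{\hat F_1(u)}{\hat F_0(u)}\qquad\text{for all }u\in V. \tag{5}$$

Let $K=\lceil1/\tau\rceil$. A *block* consists of 16 disjoint groups $G_a$, one for each $a\in V$, with $K$ attributes in each. Let $\xi_a\in\mathbb F_2$ be the sum of the attributes in $G_a$. For $\beta\in\{0,1\}$, define
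$$f_\beta(x)=(-1)^{\xi_0}F_\beta\Big(\sum_{a\in V}\xi_a\,a\Big)=\sum_{u\in V}\hat F_\beta(u)\,\chi_{S_u}(x),\qquad S_u=G_0\cup\bigcup_{a:\langle a,u\rangle=1}G_a .$$
For $i\in G_a$, let $t^1_i=\max\{\lambda_a,0\}/K$ and $t^0_i=\max\{-\lambda_a,0\}/K$. These weights lie in $[0,\tau]$ because $|\lambda_a|\le1$.

The left side of (5) equals $t^1(S_u)-t^0(S_u)$, so (1) gives
$$T_{t^0}f_0=T_{t^1}f_1 .$$
Also $\langle f_0,f_1\rangle=7/8$, because $\sum_a\xi_aa$ is uniform on $V$ when $x$ is uniform.

Now take $s=\lfloor n/(16K)\rfloor$ disjoint blocks. For $\sigma\in\{0,1\}^s$, let $c_\sigma$ be the product over $j\in[s]$ of $f_{\sigma_j}$ applied to block $j$, and give block $j$ the weights $t^{\sigma_j}$. Under the uniform distribution, the labeled density is $1+y\,c_\sigma(x)$. The noise acts on each block separately, so the observed density does not depend on $\sigma$.

Let $\eta=1/2-\epsilon$. If $\sigma$ and $\sigma'$ are at Hamming distance $\Delta$, then $\langle c_\sigma,c_{\sigma'}\rangle=(7/8)^\Delta$. This exceeds $\eta^2/2$ only if $\Delta\le C$, for a constant $C=C(\eta)$. Claim 2.1 applies with $M=(s+1)^C$, so at least $\eta^22^{s-1}/(s+1)^C=2^{\Omega(n)}$ hypotheses are needed. ∎

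## 3 Upper Bounds

### 3.1 Definitions and some basic facts

Fix a type map $\pi$. For an instance $(\mathcal D,c,p)$, let $J(x,y)=\mathcal D(x)\cdot\mathbf 1[c(x)=y]$ be its clean labeled distribution. The error of a hypothesis $h$ is then $\sum_xJ(x,-h(x))$.

Given a distribution $\tilde{\mathcal D}$ on $\{0,1\}^n\times\{\pm1\}$, define polynomials of degree at most $n$ in $W=(W_1,\dots,W_r)$ by
$$u_{x,y}(W)=\sum_{x'\in\{0,1\}^n}\tilde{\mathcal D}(x',y)\prod_{i=1}^n\frac{1+(-1)^{x_i+x'_i}\,W_{\pi(i)}}2 .$$

**Fact 3.1.** *If $(\mathcal D,c,p)$ explains $\tilde{\mathcal D}$ and $w_k=1/(1-2p_k)$ for each $k\in[r]$, then $J(x,y)=u_{x,y}(w)$ for all $x$ and $y$.*

Indeed, the transition matrix of a bit of type $k$ has entries $\frac12\big(1+(-1)^{a+b}(1-2p_k)\big)$. Its inverse has the same form with $w_k$ in place of $1-2p_k$. The inverse of the whole channel is the tensor product of these inverses.

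We also need a standard consequence of Bézout's inequality. Its bound does not depend on the number of equations.

**Claim 3.2.** *The common zero set in $\mathbb C^r$ of finitely many polynomials of degree at most $\Delta$, where $\Delta\ge1$, is a union of at most $\Delta^r$ irreducible varieties.*

The short derivation is in Appendix B.

### 3.2 Main theorem on list learning arbitrary Boolean functions

**Theorem 3.3.** *The following hold for every $n$, every $\pi:[n]\to[r]$, and the class of all Boolean functions.*

1. *Every observed distribution has a $0$-net of size at most $(2n)^r$. If $r=1$, it has a $0$-net of size $1$.*
2. *For all $0<\epsilon,\delta<1$, some learner uses finitely many noisy examples and outputs at most $(2n)^r$ hypotheses, one of which has error at most $\epsilon$ with probability at least $1-\delta$. The number of examples does not depend on the instance.*
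3. *Given in addition $O\big((r\log(2n)+\log(1/\delta))/\epsilon\big)$ clean labeled examples, some learner achieves the same guarantee with a single hypothesis.*

### 3.3 Proof of the theorem

#### 3.3.1 One hypothesis per component

**Lemma 3.4.** *Every $\tilde{\mathcal D}$ has a $0$-net of size at most $(2n)^r$.*

*Proof.* Let
$$X=\{W\in\mathbb C^r:\ u_{x,+1}(W)\,u_{x,-1}(W)=0\text{ for all }x\in\{0,1\}^n\}.$$
By Claim 3.2, $X$ is a union of at most $(2n)^r$ irreducible varieties $Z$.

Fix one such $Z$ and a point $x$. The zero sets of $u_{x,+1}$ and $u_{x,-1}$ together cover $Z$. Since $Z$ is irreducible, one of them contains $Z$. We can therefore choose $h_Z(x)\in\{\pm1\}$ so that $u_{x,-h_Z(x)}$ vanishes on all of $Z$. This defines a Boolean function $h_Z$.

Now take any instance that explains $\tilde{\mathcal D}$, with $w$ as in Fact 3.1. Its labels are determined by its examples, so $J(x,+1)J(x,-1)=0$ for all $x$. Thus $w\in X$, and $w$ lies in some $Z$. The error of $h_Z$ on this instance is
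$$\sum_xJ(x,-h_Z(x))=\sum_xu_{x,-h_Z(x)}(w)=0 .$$
So the functions $h_Z$ form a $0$-net. ∎

#### 3.3.2 A single unknown rate

**Lemma 3.5.** *If $r=1$, every observed distribution has a $0$-net of size $1$.*

*Proof.* Take two explaining instances, with labeled distributions $J,J'$ and weight vectors $t,t'$. Since there is one type, we may assume $t\le t'$ in every coordinate. From $T_tJ=T_{t'}J'$ we get $J=T_{t'-t}J'$. Noise leaves an example unchanged with positive probability, so the support of $J$ contains that of $J'$.

The supports of the explaining instances therefore form a chain of subsets of a finite set. The target of an instance with the largest support has error zero on all of them. ∎

#### 3.3.3 Finitely many noisy examples

**Lemma 3.6.** *For every $\epsilon>0$ there are a radius $\rho>0$ and a rule with the following property. Given any distribution within total variation distance $\rho$ of $\tilde{\mathcal D}$, the rule returns an $\epsilon$-net for $\tilde{\mathcal D}$ of size at most $(2n)^r$.*

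*Proof.* The pairs $(J,p)$ that arise from instances are exactly those in which $p\in[0,\nu]^r$ and $J$ is a distribution with $J(x,+1)J(x,-1)=0$ for all $x$. They form a compact set. The map $\Psi$ that sends a pair to its observed distribution is continuous.

For each distribution $P$ on $\{0,1\}^n\times\{\pm1\}$, let $\mathcal H_P$ be the net given by Lemma 3.4, or the empty set if no instance explains $P$. Let $B_P$ be the set of pairs on which every member of $\mathcal H_P$ has error at least $\epsilon$. This set is closed, so $\Psi(B_P)$ is compact. Also $P\notin\Psi(B_P)$, because $\mathcal H_P$ is a $0$-net for $P$. Hence there is $\rho_P>0$ such that the open ball of radius $2\rho_P$ around $P$ misses $\Psi(B_P)$.

By compactness, there are finitely many distributions $P_i$ such that the open balls of radius $\rho_{P_i}$ around them cover all distributions. Let $\rho=\min_i\rho_{P_i}$. Given an estimate, the rule picks one of these balls containing it and returns $\mathcal H_{P_i}$.

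If the estimate is within $\rho$ of $\tilde{\mathcal D}$, then $\tilde{\mathcal D}$ is at distance less than $2\rho_{P_i}$ from $P_i$. So no pair that explains $\tilde{\mathcal D}$ lies in $B_{P_i}$, and $\mathcal H_{P_i}$ is an $\epsilon$-net for $\tilde{\mathcal D}$. ∎

#### 3.3.4 Putting everything together

*Proof of Theorem 3.3.* Part 1 is Lemmas 3.4 and 3.5. For part 2, draw enough noisy examples that their empirical distribution is within $\rho$ of $\tilde{\mathcal D}$ with probability at least $1-\delta$, and apply Lemma 3.6.

For part 3, obtain a list $\mathcal H$ from part 2 with error $\epsilon/4$ and failure probability $\delta/2$. Draw
$$m=\left\lceil\frac{12}{\epsilon}\ln\frac{2(2n)^r}{\delta}\right\rceil$$
clean examples, and output a member of $\mathcal H$ with the fewest mistakes on them.

By Chernoff bounds, a hypothesis of error at most $\epsilon/4$ makes at least $\epsilon m/2$ mistakes with probability at most $e^{-\epsilon m/12}$. A hypothesis of error greater than $\epsilon$ makes at most $\epsilon m/2$ mistakes with probability at most $e^{-\epsilon m/8}$. A union bound over $\mathcal H$ shows that the selection fails with probability at most $\delta/2$. ∎

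## Appendix

### A The simple "guess the rates" net

When some error is allowed, one can build a net by guessing the rates approximately. Unlike the bound of Theorem 3.3, the resulting bound deteriorates as $\epsilon\to0$ or $\nu\to1/2$. It is better for shallow trees, and it gives the upper bound in Theorem 1.4.

**Theorem A.1.** *If $\mathcal C$ is the class of decision trees of depth at most $d$, where $d\ge1$, then $L_{\mathcal C}(n,r,\epsilon)\le\lceil\tau d/\epsilon\rceil^r$ for every $\epsilon>0$.*

*Proof.* Partition the set $[0,\tau]^r$ of type weights into $\lceil\tau d/\epsilon\rceil^r$ cubes of side at most $\epsilon/d$. For each cube that contains the weights of an explaining instance with target in $\mathcal C$, choose one such instance and put its target in the net.

Let a chosen instance have target $c$, labeled distribution $J$ and weights $t$. Let $J'$ and $t'$ belong to another explaining instance in the same cube. Write $s$ for the coordinatewise minimum of $t$ and $t'$. Cancelling $T_s$ from $T_tJ=T_{t'}J'$ gives
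$$T_{t-s}J=T_{t'-s}J'.$$

Each of these two operators flips any given attribute with probability at most $\epsilon/(2d)$. The tree for $c$ reads at most $d$ attributes of any input. So each operator changes the error of $c$, against any labeled distribution, by at most $\epsilon/2$. The error of $c$ is $0$ against $J$, hence at most $\epsilon/2$ against $T_{t-s}J=T_{t'-s}J'$, and hence at most $\epsilon$ against $J'$. ∎

### B Proof of Claim 3.2

We use Bézout's inequality in the following form; see [Hei83], or apply [Har77, Theorem I.7.7] to projective closures. Let $Z\subseteq\mathbb C^r$ be an irreducible variety, and let $f$ be a polynomial of degree at most $\Delta$ that does not vanish identically on $Z$. Then every irreducible component of $Z\cap\{f=0\}$ has dimension $\dim Z-1$, and the degrees of these components sum to at most $\Delta\deg Z$.

Give an irreducible variety $Z$ the *cost* $\deg Z\cdot\Delta^{\dim Z}$, which is at least $1$. Start with the collection $\{\mathbb C^r\}$, of total cost $\Delta^r$, and process the polynomials one at a time. When processing $f$, keep each member on which $f$ vanishes identically. Replace every other member $Z$ by the irreducible components of $Z\cap\{f=0\}$.

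By the inequality above, the total cost never increases. At the end, the union of the collection is the common zero set, and the collection has at most $\Delta^r$ members. ∎
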